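\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dob}{\operatorname{dob}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Finite-Particle Bias Bounds for Nonlinear MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants, the worst-case total variation bias of the two nonlinear MCMC samplers analysed by Vuckovic \cite{V22}. For the accept-reject sampler with $N$ particles it is $\min(\tau,\tau^2,N)/N$, where $\tau$ counts the jumps proposed in the time the sampler needs to forget its state. We also prove the time-uniform rate $1/N$ under a drift condition, with no Doeblin condition and for every jump probability. The main new estimate is that $T$ accept-reject steps create an error $O(T/N)$, without any assumption on the kernels or the weights.
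\end{abstract}

\section{Introduction}

A Bayesian prediction is an integral against a posterior $\pi$, and a local sampler may take a long time to visit all the regions that contribute to it. The nonlinear kernels of \cite{AJDD} address this by letting the sampler jump to states found by an auxiliary chain. Vuckovic \cite{V22} implemented them with a fixed pool of $N$ auxiliary chains. The main theorem of that paper bounds the error in the law $\mu_n^N$ of one particle after $n$ steps by
\begin{equation}\label{old}
\|\mu^N_n-\pi\|_{tv}\le C_1N^{-1}\mathcal R(1/N)+C_2\rho^n+C_3n\rho^n,\qquad \mathcal R\ge1 .
\end{equation}
The first term survives as $n\to\infty$, so it decides how many particles one has to store. This paper finds its true size and weakens the hypotheses under which it is controlled.

\subsection{Contributions}
\begin{itemize}
\item For the accept-reject sampler we bound the bias, with a universal constant, in terms of one explicit parameter $\tau$. We prove a matching lower bound for all $\tau$ and $N$.
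\item We remove two hypotheses that \cite{V22} needs for this sampler: a global Doeblin condition on the local kernel, and a smallness condition on the jump probability.
\item For the Boltzmann-Gibbs sampler we remove all ergodicity assumptions on the local kernel and the boundedness of the weights, and again obtain matching bounds.
\end{itemize}
These are the two samplers for which \cite{V22} verifies its hypotheses. We do not treat abstract interaction kernels.

\subsection{Background}
\paragraph{Nonlinear MCMC.}
In \cite{AJDD,FMP}, jumps are proposed from the past of a single auxiliary chain, and the results are asymptotic. For such algorithms with bounded weights, Atchad\'e and Wang \cite{AW} obtain the rate $n^{-1}$ for resampling jumps and $n^{-1/2}$ for accept-reject jumps. For a fixed number of particles, Wasserstein propagation of chaos under Lipschitz conditions is proved in \cite{CDF} and in the recent paper \cite{V26}, whose general rate is $N^{-1/d}$. To our knowledge, \eqref{old} is the best total variation bound stated so far for the algorithms studied here.

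\paragraph{Importance Sampling.}
One Boltzmann-Gibbs jump is an importance resampling step, whose $1/N$ bias is well understood \cite{APSS,DJKW}. Our result for that sampler is an elementary argument in the same spirit. An accept-reject jump is a step of the independence sampler, and we use its classical minorization and common-proposal coupling \cite{Liu,MT}. A single such step has no bias. The bias comes from consulting the same pool repeatedly, and most of our work concerns this effect.

\paragraph{Sampling With and Without Replacement.}
The particle system agrees with its mean field limit until a pool index is drawn twice. This gives the birthday bound $T^2/N$ after $T$ proposals. Improving on \cite{JT}, Dinur \cite{Dinur} showed that an observer with $S$ bits of memory can distinguish sampling with and without replacement only with advantage $O(ST\log T/N)$. Applied to an observer who stores the index and time of the last accepted proposal, this leads to a finite-horizon bound of order $T\log T\log N/N$. Dinur's theorem motivated our search for a linear bound. Our proof is different and has neither logarithm.

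\subsection{Common Notation}
For a signed measure $\sigma$ on $\R^d$, put $\|\sigma\|_{tv}=|\sigma|(1)$ and $\|\sigma\|_{tv,V}=|\sigma|(V)$. Thus $\|\mu-\nu\|_{tv}=2\sup_{0\le f\le1}|\mu(f)-\nu(f)|$ for probability measures. We write $\osc(f)=\sup f-\inf f$. The Dobrushin coefficient of a Markov kernel is $\dob(R)=\frac12\sup_{x,x'}\|R(x,\cdot)-R(x',\cdot)\|_{tv}$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. The letter $C$, with no index or prime, denotes a universal constant that may change from line to line.

\section{Nonlinear MCMC}

\subsection{Jump Interaction Kernels}
Let $K,Q$ be Markov kernels, let $J_\eta$ be a Markov kernel indexed by a probability measure $\eta$, and fix $\ve\in\,]0,1[$. Set $K_\eta=(1-\ve)K+\ve J_\eta$.

\paragraph{Mean Field System.} Given $\eta_0$ and $\mu_0$, define $\eta_n=\eta_0Q^n$ and $\mu_n=\mu_{n-1}K_{\eta_n}$.

\paragraph{Interacting Particle System.} The \emph{pool} $Y=(Y^1,\dots,Y^N)$ consists of independent $Q$-chains started from $\eta_0$. Put $\eta_n^N=\frac1N\sum_i\delta_{Y^i_n}$. Given $Y$, the particles $X^1,\dots,X^N$ are independent, with
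\[
X^i_0\sim\mu_0,\qquad X^i_n\sim K_{\eta_n^N}(X^i_{n-1},\cdot).
\]
We denote the law of $X_n^1$ by $\mu_n^N$.

\subsection{Application to MCMC}
Throughout, $\pi K=\pi$, $\eta^\star Q=\eta^\star$, and the weight $G=d\pi/d\eta^\star$ takes values in $]0,\infty[$. Both interactions below come from \cite{AJDD} and satisfy $\pi J_{\eta^\star}=\pi$.

\paragraph{Boltzmann-Gibbs Interaction.} $J^{BG}_\eta(x,dy)=\Psi_G(\eta)(dy):=G(y)\eta(dy)/\eta(G)$.

\paragraph{Accept-Reject Interaction.} With $\alpha(x,y)=1\wedge(G(y)/G(x))$,
\[
J^{AR}_\eta f(x)=f(x)+\int\alpha(x,y)\,[f(y)-f(x)]\,\eta(dy).
\]

\section{Convergence Analysis}

Let $\kappa\in[0,1]$ and $M\in[1,\infty]$ satisfy
\begin{equation}\label{class}
\dob(K)\le1-\kappa,\qquad G\le M .
\end{equation}
The values $\kappa=0$ and $M=\infty$ are always admissible, with $G/\infty:=0$. Define
\[
\lambda=(1-\ve)\kappa+\frac{\ve}{M},\qquad
\tau=\frac\ve\lambda\le\min\Big(M,\frac{\ve}{(1-\ve)\kappa}\Big).
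\]
The mean field chain forgets its state at rate at least $\lambda$, and on average $\tau$ jumps are proposed in $1/\lambda$ steps. To cover models with $\lambda=0$ we use the following condition.

\begin{assumption}[Drift]\label{drift}
There are $V:\R^d\to[1,\infty[$, $a\in\,]0,1[$ and $b>0$ such that $KV\le aV+b$ and $\sup_x\|K^m(x,\cdot)-\pi\|_{tv}/V(x)\to0$ as $m\to\infty$. Moreover $\mu_0(V)<\infty$ and $v:=\sup_t\eta_t(V)<\infty$.
\end{assumption}

\begin{theorem}[Convergence of the Accept-Reject Sampler]\label{main}
Let $J=J^{AR}$ and $\ve\in\,]0,1[$. The following hold for all $n,N\ge1$.
\begin{enumerate}
\item[(a)] If $\lambda>0$, then
\[
\|\mu_n^N-\pi\|_{tv}\le C\,\frac{\tau\wedge\tau^2}{N}+(1-\lambda)^n\|\mu_0-\pi\|_{tv}
+C\ve\sum_{t=1}^ne^{-\lambda(n-t)/56}\|\eta_t-\eta^\star\|_{tv}.
\]
\item[(b)] Under Assumption~\ref{drift} there are $C'<\infty$ and $\rho<1$, independent of $n$ and $N$, with
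\[
\|\mu_n^N-\pi\|_{tv}\le\frac{C'}N+C'\rho^n+C'\sum_{t=1}^n\rho^{n-t}\|\eta_t-\eta^\star\|_{tv,V}.
\]
\item[(c)] With no further assumption, $\|\mu_n^N-\mu_n\|_{tv}\le C\ve n/N$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality]\label{lower}
Let $J=J^{AR}$ and let $\pi$ be any target with a density. Let $\ve\in\,]0,1[$, $\kappa\in[0,1]$ and $M\in[2,\infty]$ be such that $\lambda>0$. There are $K$, $Q$ and $\eta_0=\eta^\star$ satisfying \eqref{class} such that, for every $N$ and $\mu_0$,
\[
\liminf_{n\to\infty}\|\mu_n^N-\pi\|_{tv}\ge\frac1{48}\Big(1\wedge\frac{\tau\wedge\tau^2}{N}\Big).
\]
\end{theorem}

Some remarks explain these statements.
\begin{itemize}
\item For this sampler, \cite{V22} assumes (i) drift and minorization for $K$ and $Q$, with comparable Lyapunov functions and finite initial moments, (ii) $\dob(K)<1$, and (iii) a contraction inequality that restricts $\ve$. By Harris' theorem \cite{HM}, (i) implies Assumption~\ref{drift} and geometric decay of $\|\eta_t-\eta^\star\|_{tv,V}$. Hence (b) gives \eqref{old}, with $\mathcal R=1$, from (i) alone. Condition (ii) already fails for random walk Metropolis on $\R^d$ \cite{MT}.
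\item If $\eta_t\to\eta^\star$ geometrically in total variation, then (a) gives \eqref{old} from (ii) alone, or from boundedness of $G$ alone. In the second case the limiting bias is at most $C\|G\|_\infty/N$, however slowly $K$ and $Q$ mix.
\item By (c), if the mean field system reaches accuracy $\delta$ in $n$ steps, then $C\ve n/\delta$ particles give accuracy $2\delta$. Neither the dimension nor the weights enter except through $n$.
\item We do not use the large-particle theorem of \cite{V22}, because its proof has a gap for this sampler. It uses the identity $\mu_n^N=\E[\mu^N_{n-1}K_{\eta_n^N}]$, which treats $X^1_{n-1}$ as independent of the pool. For $J^{AR}$ this identity would give $\mu_n^N=\mu_n$, contrary to Theorem~\ref{lower}. That calculation displays a constant of order $\ve/((1-\ve)\kappa)$, which (a) justifies and sharpens.
\end{itemize}

The Monte Carlo estimate of \cite[Corollary 1]{V22} now comes with a rate.

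\begin{corollary}\label{mc}
For $J=J^{AR}$ and $0\le f\le1$, with no further assumption,
\[
\E\Big|\frac1N\sum_{i=1}^Nf(X_n^i)-\mu_n(f)\Big|^2\le C\,\frac{1+\ve n}{N}.
\]
\end{corollary}

\subsection{Long-Time Bounds}
The mean field estimates are in Appendix~\ref{A}. To allow every $\ve$ under Assumption~\ref{drift}, we contract over blocks of steps, using the event that a block contains no jump. The same block estimate applies when the proposals are random.

\subsection{Large-Particle Bounds}
The error made at one jump is $1/N$ times a centred sum over the pool particles used so far. Its summands depend on the current state, and hence on those same particles. However, they do so through only two numbers: an acceptance threshold, and the expected final value of the test function if the jump is rejected. We bound the sum by a constant plus $T$ times the increment of a bounded energy. Summing over $T$ jumps gives $O(T/N)$. Comparing chains restarted at dyadic times then makes the bound uniform in time. The details are in Appendix~\ref{B}.

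\subsection{Analysis of the Boltzmann-Gibbs Kernel}
\begin{proposition}\label{bg}
Let $J=J^{BG}$ and $\rho_0=(1-\ve)(1-\kappa)$. With no further assumption,
\[
\|\mu_n^N-\pi\|_{tv}\le\frac{2\ve}{1-\rho_0}\,\pi\Big(\frac G{G+N}\Big)+\rho_0^n\|\mu_0-\pi\|_{tv}
+2\ve\sum_{t=1}^n\rho_0^{n-t}\,|\eta_t-\eta^\star|(G).
\]
For $2\le M<\infty$ there is a model satisfying \eqref{class}, with $\eta_0=\eta^\star$, whose limiting bias is at least $\frac{\ve}{3(1-\rho_0)}\frac M{M+N}$.
\end{proposition}

The two bounds agree within a factor of $6$. The constant in \cite{V22} grows at least like $\osc(G)^2$, whereas the correct dependence is linear. For fixed $\ve$ and $\kappa>0$, the Boltzmann-Gibbs sampler needs $N\gg M$ in the worst case, while the accept-reject sampler needs only $N\gg1$. The proof is in Appendix~\ref{Cc}.

\section{Conclusion}
The bias of the accept-reject sampler is governed by the number of proposals it remembers, and it grows only linearly in that number. The bias of the Boltzmann-Gibbs sampler is governed by the importance weights. We have not optimized the universal constants, and we do not claim that the model-dependent constant in Theorem~\ref{main}(b) is sharp.

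\appendix

\section{Long-Time Convergence}\label{A}
In Appendices~\ref{A} and~\ref{B}, $J=J^{AR}$. The definition of $J$ and the inequality $\alpha(x,y)\ge G(y)/M$ give
\begin{equation}\label{basic}
J_\eta=\int J_{\delta_y}\,\eta(dy),\qquad J_\eta V\le V+\eta(V),\qquad \dob(J_\eta)\le1-\eta(G/M).
\end{equation}

\subsection{Contraction in Weighted Total Variation}
Suppose Assumption~\ref{drift} holds. Put $\bar a=(1-\ve)a+\ve<1$ and $\bar b=(b+v)/(1-\bar a)$. For any probability measure $\zeta$,
\begin{equation}\label{Kdrift}
K_\zeta V\le\bar aV+b+\zeta(V).
\end{equation}
In particular $\sup_t\mu_t(V)\le\mu_0(V)+\bar b$. Also $\pi(V)\le b/(1-a)$, since $\pi(V\wedge L)=\lim_mK^m(V\wedge L)(x)$ for every $L$. Fix $m$ so large that
\[
\bar a^m\le\tfrac14,\qquad \chi:=(1-\ve)^m\le\tfrac14,\qquad
\|K^m(x,\cdot)-\pi\|_{tv}\le V(x)/(4\bar b)\quad\text{for all }x.
\]
Set $\beta=\chi/(2\bar b)$ and $\|\sigma\|_*=|\sigma|(1+\beta V)$. The next lemma adapts the argument of \cite{HM,CM}.

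\begin{lemma}\label{block}
Let $P=K_{\zeta_1}\cdots K_{\zeta_m}$ and $\sigma(1)=0$. Then $\|\sigma P\|_*\le\Gamma\|\sigma\|_*$, where
\[
\Gamma=1-\chi+\beta b_P,\qquad b_P=\sum_{j=1}^m\bar a^{m-j}(b+\zeta_j(V)).
\]
If $\zeta_j(V)\le v$ for all $j$, then $\Gamma\le1-\chi/2$.
\end{lemma}
\begin{proof}
We have $P\ge\chi K^m$ and $\|\sigma K^m\|_{tv}\le|\sigma|(V)/(4\bar b)$. Therefore
\[
\|\sigma P\|_{tv}\le(1-\chi)\|\sigma\|_{tv}+\tfrac\beta2|\sigma|(V).
\]
By \eqref{Kdrift}, $|\sigma P|(V)\le\frac14|\sigma|(V)+b_P\|\sigma\|_{tv}$. Add $\beta$ times the second inequality to the first and use $\Gamma\ge\frac34$. The last claim follows from $b_P\le\bar b$.
\end{proof}

\subsection{Convergence of the Mean Field System}
\begin{proposition}\label{long}
We have
\[
\|\mu_n-\pi\|_{tv}\le(1-\lambda)^n\|\mu_0-\pi\|_{tv}+\ve\sum_{t=1}^n(1-\lambda)^{n-t}\|\eta_t-\eta^\star\|_{tv}.
\]
Under Assumption~\ref{drift}, also $\|\mu_n-\pi\|_{tv}\le C'\rho^n+C'\sum_{t=1}^n\rho^{n-t}\|\eta_t-\eta^\star\|_{tv,V}$, with $\rho=(1-\chi/2)^{1/m}$.
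\end{proposition}
\begin{proof}
For the first bound, iterate $\mu_t-\pi=(\mu_{t-1}-\pi)K_{\eta^\star}+\ve\mu_{t-1}(J_{\eta_t}-J_{\eta^\star})$. By \eqref{basic}, $\dob(K_{\eta^\star})\le1-\lambda$, and the last term has norm at most $\ve\|\eta_t-\eta^\star\|_{tv}$. For the second, write
\[
\mu_n-\pi=(\mu_0-\pi)K_{\eta_1}\cdots K_{\eta_n}+\ve\sum_{t=1}^n\pi(J_{\eta_t}-J_{\eta^\star})K_{\eta_{t+1}}\cdots K_{\eta_n}.
\]
By \eqref{basic}, $\|\pi(J_{\eta_t}-J_{\eta^\star})\|_{tv,V}\le(1+\pi(V))\|\eta_t-\eta^\star\|_{tv,V}$. Apply Lemma~\ref{block} to each complete block of $m$ kernels. The remaining kernels do not increase total variation.
\end{proof}

\section{Large-Particle Convergence}\label{B}

\subsection{An Empirical Process Inequality}
Let $(W,A)$ be a random pair in $[0,1]^2$ with $W$ uniform. Fix an integer $T\ge1$ and a random integer $0\le\ell\le T$. Given $\ell$, let $(W_j,A_j)_{j\le\ell}$ be independent copies of $(W,A)$. For a function $g$ of $(W,A)$, put
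\[
\GG(g)=\sum_{j\le\ell}\big(g(W_j,A_j)-\E g\big),\qquad S(g)=\sup_{p\in\R}|\GG(g\one_{W<p})|.
\]
If $|g|\le1$ and $\sigma^2=T\E g^2$, then
\begin{equation}\label{max}
\E S(g)^4\le96\,\E\Big(\sum_{j\le\ell}g(W_j,A_j)^2\Big)^2\le96(\sigma^4+\sigma^2).
\end{equation}
Indeed, symmetrization costs a factor $16$. Given the sample, the symmetrized supremum is a maximum of partial sums of a Rademacher series, ordered by the $W_j$. L\'evy's inequality then costs a factor $2$, and the fourth moment of the series a factor $3$; see \cite{LT} for these inequalities.

For $z=(p,c)\in[0,1]^2$ define
\[
F_z=A\one_{W<p}+c\one_{W\ge p}.
\]
We need to bound the process $z\mapsto\GG(F_z)$ at a point $Z$ that depends on the sample. As with offset complexities \cite{LRS}, we compare it with a convex penalty. Our penalty is built from the law of $Z$, which lets us sum over scales without a logarithmic loss.

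\begin{lemma}\label{key}
Let $Z$ be a random point of $[0,1]^2$, depending on the sample in any way. Let $\zeta$ be a probability measure on $[0,1]$ such that
\begin{equation}\label{dom}
\zeta(H)\ge\tfrac12\int\P(F_z\in H)\,\P(Z\in dz)\qquad\text{for all Borel }H.
\end{equation}
Put $\Phi(x)=\int|x-x'|^{3/2}\zeta(dx')$ and $D(z)=\E\Phi(F_z)-\Phi(\E F_z)$. Then
\[
\E|\GG(F_Z)|^{7/6}\le C\big(1+T\,\E D(Z)\big).
\]
\end{lemma}
\begin{proof}
We will show that for every $s\ge1$,
\begin{equation}\label{shell}
\big\|\GG(F_Z)\one\{TD(Z)\le s\}\big\|_3\le C\sqrt s .
\end{equation}
This suffices. For $x\ge1$, take $s=x^{6/5}$ and use Markov's inequality twice:
\[
\P(|\GG(F_Z)|>x)\le\frac{T\E D(Z)}s+\frac{Cs^{3/2}}{x^3}\le C\big(1+T\E D(Z)\big)x^{-6/5}.
\]
Since $7/6<6/5$, integration gives the lemma.

\emph{Step 1: centring.} The function $|x|^{3/2}$ has an absolutely continuous derivative, and its second derivative is $\frac34|x|^{-1/2}$. So $\Phi''\ge\frac34$ a.e.\ on $[0,1]$, and $D(z)\ge\frac38\Var F_z$. Since $W$ has no atoms, $D$ is continuous. The deterministic set $\mathcal Z=\{z:TD(z)\le s\}$ is therefore compact, and it contains $(0,0)$. Choose $z^*=(p^*,c^*)\in\mathcal Z$ with $p^*$ maximal, and set
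\[
a^*=\E F_{z^*},\qquad g=(A-a^*)\one_{W<p^*}.
\]
Then $T\E g^2\le T\Var F_{z^*}\le3s$. For $z=(p,c)\in\mathcal Z$ we have $F_z=c+g\one_{W<p}-(c-a^*)\one_{W<p}$. Hence
\[
|\GG(F_z)|\le S(g)+r|\Delta(p)|,\qquad r:=|c-a^*|,\quad\Delta(p):=\GG(\one_{W<p}).
\]
By \eqref{max}, $\|S(g)\|_4\le C\sqrt s$. It remains to bound $r|\Delta(p)|$ when $p,r>0$. Call such a point $z\in\mathcal Z$ \emph{concentrated} if
\[
\P(W<p,\ |A-a^*|\le r/2)\ge p/4,
\]
and \emph{diffuse} otherwise.

\emph{Step 2: diffuse points.} Here $\P(p/2\le W<p,\ |A-a^*|>r/2)\ge p/4$. Choose $i\ge0$ with $2^{-i-1}<p\le2^{-i}$. Then
\[
v_i:=\E[g^2;\,2^{-i-2}\le W<2^{-i}]\ge pr^2/16 .
\]
Thus $r\le r_i:=1\wedge(2^{i+5}v_i)^{1/2}$, and $r|\Delta(p)|\le S(g_i)$ for $g_i=r_i\one_{W<2^{-i}}$. Now $\sum_iT\E g_i^2\le32T\sum_iv_i\le64T\E g^2\le Cs$. So \eqref{max} gives
\[
\E\sup_iS(g_i)^4\le\sum_i\E S(g_i)^4\le Cs^2 .
\]

\emph{Step 3: concentrated points.} For $j\ge0$, let $\mathcal Z_j$ be the set of concentrated points with $2^{-j-1}<r\le2^{-j}$. Put
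\[
w_j=\P(Z\in\mathcal Z_j),\qquad\theta_j=1\vee(2^{j/2}w_j),\qquad H_j=[a^*-2^{-j},a^*+2^{-j}]\cap[0,1].
\]
For $z\in\mathcal Z_j$ we have $\P(F_z\in H_j)\ge1-p+p/4\ge1/4$. By \eqref{dom}, $\zeta(H_j)\ge w_j/8$. Since $H_j$ has length at most $2^{1-j}$,
\[
\Phi''\ge\max\big(\tfrac34,\ \tfrac34\,2^{(j-1)/2}w_j/8\big)\ge\theta_j/16\quad\text{a.e. on }H_j.
\]
Let $z\in\mathcal Z_j$ and let $F_z'$ be an independent copy of $F_z$. With probability at least $(1-p)p/4$, we have $F_z=c$ and $|F'_z-a^*|\le r/2$. On that event both values lie in $H_j$ and differ by at least $2^{-j-2}$. Jensen's inequality and convexity give
\[
D(z)\ge\E\Big[\frac{\Phi(F_z)+\Phi(F_z')}2-\Phi\Big(\frac{F_z+F_z'}2\Big)\Big]
\ge\frac{p(1-p)}4\cdot\frac{\theta_j}{128}\cdot2^{-2j-4}.
\]
Therefore $p\wedge(1-p)\le q_j:=2^{2j+14}s/(T\theta_j)$. Using $\Delta(p)=-\GG(\one_{W\ge p})$ when $p\ge1-q_j$, we obtain
\[
r|\Delta(p)|\le\Xi_j:=2^{1-j}\big(S(\one_{W<q_j})+S(\one_{W\ge1-q_j})\big).
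\]
By \eqref{max}, $\|\Xi_j\|_4\le C(2^{-j}+\sqrt{s/\theta_j})$. Also $w_j^{1/12}\theta_j^{-1/2}\le(w_j/\theta_j)^{1/12}\le2^{-j/24}$. H\"older's inequality gives
\[
\sum_j\|\Xi_j\one\{Z\in\mathcal Z_j\}\|_3\le\sum_jw_j^{1/12}\|\Xi_j\|_4\le C\sum_j\big(2^{-j}+2^{-j/24}\sqrt s\big)\le C\sqrt s .
\]
The three steps prove \eqref{shell}.
\end{proof}

\subsection{A Fixed Number of Jumps}\label{model}
After conditioning on the jump times, one particle is an instance of the following model. The pool $Y^1,\dots,Y^N$ consists of i.i.d.\ processes indexed by $k=1,\dots,T$, with marginals $\eta_k$. The Markov kernels $R_1,\dots,R_T$ are arbitrary. The indices $I_k$ are uniform on $\{1,\dots,N\}$, the $U_k$ are uniform on $]0,1[$, and $X_0\sim\nu_0$. These variables are independent of each other and of the pool. At step $k$, draw $X_k^-\sim R_k(X_{k-1},\cdot)$ with fresh randomness and set
\[
\xi_k=Y_k^{I_k},\qquad\Theta_k=U_kG(X_k^-),\qquad
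X_k=\begin{cases}\xi_k&\text{if }G(\xi_k)>\Theta_k,\\X_k^-&\text{otherwise.}\end{cases}
\]
The mean field laws are $\nu_k=\nu_{k-1}R_kJ_{\eta_k}$.

We use the usual backward decomposition of the error \cite{DM}. For bounded $f$, put $u_T=f$ and $u_{k-1}=R_kJ_{\eta_k}u_k$. Then $u_k(X_k)=h_k(\xi_k)$ for the random function
\[
h_k(y)=u_k(y)\one\{G(y)>\Theta_k\}+u_k(X_k^-)\one\{G(y)\le\Theta_k\}.
\]
Its mean $\bar h_k=\eta_k(h_k)$ satisfies
\begin{equation}\label{mean}
\E[\bar h_k\mid X_{k-1}]=u_{k-1}(X_{k-1}).
\end{equation}
Let $\mathcal F_k$ be generated by the states up to $X_k^-$, by $U_1,\dots,U_k$, by $I_1,\dots,I_{k-1}$, and by the entire paths $Y^{I_1},\dots,Y^{I_{k-1}}$. Given $\mathcal F_k$, the unused paths keep their original law, and $I_k$ is uniform and independent of them. Hence
\begin{equation}\label{d}
d_k:=\E[h_k(\xi_k)\mid\mathcal F_k]-\bar h_k=\frac1N\sum_{j\in\{I_1,\dots,I_{k-1}\}}\big(h_k(Y_k^j)-\bar h_k\big),
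\end{equation}
where each distinct index is counted once. Since $\nu_k(u_k)=\nu_0(u_0)$, \eqref{mean} gives
\begin{equation}\label{tel}
\E u_k(X_k)-\nu_k(u_k)=\sum_{i\le k}\E d_i .
\end{equation}

\begin{proposition}\label{core}
There is a universal $c_0\in\,]0,\frac12]$ such that, if $T\le c_0N$,
\[
\Big\|\sum_{k\le T}|d_k|\Big\|_{7/6}\le C\osc(f)\,\frac TN .
\]
For all $T$ and $N$, $|\E f(X_T)-\nu_T(f)|\le C\osc(f)\,T/N$.
\end{proposition}
\begin{proof}
The second claim follows from the first and \eqref{tel}, and it is trivial when $T>c_0N$. For the first, assume $0\le f\le1$ and $T\le N/2$. Let $\zeta_k$ be the law of $u_k(X_k)$, and set
\[
\Phi_k(x)=\int|x-x'|^{3/2}\zeta_k(dx'),\qquad D_k=\eta_k(\Phi_k\circ h_k)-\Phi_k(\bar h_k).
\]
The index $I_k$ is new with conditional probability at least $\frac12$, so
\begin{equation}\label{fresh}
\P(\xi_k\in\cdot\mid\mathcal F_k)\ge\tfrac12\eta_k .
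\end{equation}

\emph{Step 1: the error at one jump.} Fix $k$ and put $p(\theta)=\eta_k(G>\theta)$. For $y\sim\eta_k$ and an independent uniform variable $U'$, define
\[
A=u_k(y),\qquad W=p(G(y))+U'\,\eta_k(G=G(y)).
\]
The randomized rank $W$ is uniform. Almost surely, for all $\theta$ simultaneously, $G(y)>\theta$ if and only if $W<p(\theta)$. Indeed, $G(y)\le\theta$ gives $W\ge p(\theta)$. If $G(y)>\theta$, choose a rational $\theta'$ between them. Then $W\le p(\theta')\le p(\theta)$, and almost surely $W\ne p(\theta')$ for every rational $\theta'$.

Apply this construction to each $Y_k^j$ in \eqref{d}. Given the indices, these points are i.i.d.\ with law $\eta_k$. Thus $Nd_k=\GG(F_Z)$ with $Z=(p(\Theta_k),u_k(X_k^-))$. By \eqref{fresh}, $\zeta_k$ satisfies \eqref{dom}. Lemma~\ref{key} gives
\begin{equation}\label{onejump}
\E|Nd_k|^{7/6}\le C(1+T\,\E D_k).
\end{equation}

\emph{Step 2: the energy.} Let $\mathcal E_k=\zeta_k(\Phi_k)\in[0,1]$ and $\Phi=\Phi_k+\Phi_{k-1}$. Since $\zeta_k(\Phi_{k-1})=\zeta_{k-1}(\Phi_k)$,
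\[
\mathcal E_k-\mathcal E_{k-1}=\zeta_k(\Phi)-\zeta_{k-1}(\Phi).
\]
The function $\Phi$ is convex and $|\Phi'|\le3$ on $[0,1]$. Apply \eqref{fresh} to the nonnegative function $\Phi\circ h_k-\Phi(\bar h_k)-\Phi'(\bar h_k)(h_k-\bar h_k)$. Its $\eta_k$-integral is at least $D_k$, by convexity of $\Phi_{k-1}$. We obtain
\[
\E[\Phi(h_k(\xi_k))\mid\mathcal F_k]\ge\Phi(\bar h_k)-3|d_k|+\tfrac12D_k .
\]
By \eqref{mean} and Jensen's inequality, $\E\Phi(\bar h_k)\ge\zeta_{k-1}(\Phi)$. Hence $\mathcal E_k-\mathcal E_{k-1}\ge\frac12\E D_k-3\E|d_k|$, and
\begin{equation}\label{energy}
\sum_{k\le T}\E D_k\le2+6\sum_{k\le T}\E|d_k| .
\end{equation}

\emph{Step 3: closing the estimate.} Let $\Sigma=\sum_k\E|Nd_k|^{7/6}$, which is finite. Combining \eqref{onejump}, \eqref{energy} and $x\le1+x^{7/6}$ gives
\[
\Sigma\le CT+C\,\frac TN\,(T+\Sigma).
\]
For $c_0$ small enough, this implies $\Sigma\le CT$. Finally, Jensen's inequality gives $\E(T^{-1}\sum_k|Nd_k|)^{7/6}\le\Sigma/T$.
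\end{proof}

\subsection{Forgetting}
We remain in the model of Appendix~\ref{model}, with $G\le M$. Define
\[
\varphi(i,j)=\prod_{k=i+1}^j\dob(R_k)\,e^{-\eta_k(G/M)/2},\qquad\phi_k=\varphi(T-k,T).
\]
The sequence $\phi_k$ is nonincreasing, and $\osc(u_i)\le\varphi(i,T)\osc(f)$ by \eqref{basic}.

Consider two chains $X,X'$ that share the pool. From step $i+1$ on, let them use the same $I_k$ and $U_k$, and couple their $R_k$-moves maximally. Once they meet, they stay together. Whatever their states at step $i$, for $i<j\le i+N$,
\begin{equation}\label{couple}
\P(X_j\ne X_j')\le\varphi(i,j),\qquad\P\big(X_j^-\ne(X_j')^-\big)\le2\varphi(i,j).
\end{equation}
To see this, condition on $(Y,I,U)$. Each move fails to merge the chains with probability at most $\dob(R_k)$, and both chains accept if $G(\xi_k)/M>U_k$. The probability that the latter event occurs for no $k\in\,]i,j]$ is at most
\[
\E\exp\Big(-\sum_{k=i+1}^j\eta_k^N(G/M)\Big)=(\E e^{-H})^N,\qquad H=\frac1N\sum_{k=i+1}^j\frac{G(Y_k^1)}M\in[0,1].
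\]
As $e^{-x}\le1-x/2$ on $[0,1]$, this is at most $e^{-N\E H/2}$, which proves the first inequality. The second probability is at most $\dob(R_j)\varphi(i,j-1)\le e^{1/2}\varphi(i,j)$.

\begin{proposition}\label{forget}
For every integer $0\le L\le T$,
\[
|\E f(X_T)-\nu_T(f)|\le\osc(f)\Big(\frac CN\sum_{i=1}^{L-1}\phi_i^{1/14}+\phi_L\one\{L<T\}\Big).
\]
\end{proposition}
\begin{proof}
The case $L=0$ is trivial. Assume $L\ge1$ and $0\le f\le1$. Let $e_k$ be the error $\E f(X_T)-\nu_T(f)$ for the chain restarted at step $T-k$ from an independent draw of $\nu_{T-k}$. Then $e_1=0$, and $e_T$ is the error to be bounded. By \eqref{couple},
\begin{equation}\label{crude}
|e_l-e_k|\le\phi_k\qquad(1\le k\le N,\ k<l\le T).
\end{equation}
We claim that if also $l\le2k$, then
\begin{equation}\label{dyadic}
|e_l-e_k|\le C\,\frac kN\,\phi_k^{1/14}.
\end{equation}
For $l>c_0N$ this follows from \eqref{crude}. Otherwise, relabel the steps so that $T=l$. Let $X$ be the original chain. Let $X'$ be the chain that is redrawn from $\nu_{T-k}$ after step $T-k$ and then coupled to $X$ as above. It is an instance of the same model, with $R_{T-k+1}$ replaced by the constant kernel $\nu_{T-k}R_{T-k+1}$. Use primes for its functions and errors. Then $u_i'=u_i$ for $i>T-k$, the function $u'_{T-k}$ is constant, and $e_l-e_k=\sum_{i\le T}\E(d_i-d_i')$.

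Let $j$ be the first index greater than $T-k$ with $\varphi(T-k,j)\le\sqrt{\phi_k}$. Since $\phi_k=\varphi(T-k,j-1)\varphi(j-1,T)$, minimality gives $\varphi(j-1,T)\le\sqrt{\phi_k}$. So $u_{j-1}$ and $u'_{j-1}$ both have oscillation at most $\sqrt{\phi_k}$. By \eqref{tel} and Proposition~\ref{core} on the first $j-1$ steps,
\[
\Big|\sum_{i<j}\E d_i\Big|+\Big|\sum_{i<j}\E d_i'\Big|\le C\,\frac lN\sqrt{\phi_k}.
\]
On the event $X_j^-=(X'_j)^-$, formula \eqref{d} gives $d_i=d_i'$ for all $i\ge j$. H\"older's inequality, \eqref{couple} and Proposition~\ref{core} therefore yield
\[
\Big|\sum_{i\ge j}\E(d_i-d_i')\Big|\le\big(2\sqrt{\phi_k}\big)^{1/7}\Big\|\sum_i(|d_i|+|d_i'|)\Big\|_{7/6}\le C\,\frac lN\,\phi_k^{1/14}.
\]
This proves \eqref{dyadic}.

Put $L'=L\wedge N$. Sum \eqref{dyadic} over the powers of two $k<L'$, with $l=(2k)\wedge L'$. Since $k\phi_k^{1/14}\le2\sum_{k/2<i\le k}\phi_i^{1/14}$, we get $|e_{L'}|\le\frac CN\sum_{i=1}^{L'-1}\phi_i^{1/14}$. By \eqref{crude}, $|e_T-e_{L'}|\le\phi_{L'}\one\{L'<T\}$. This finishes the proof if $L\le N$. If $L>N$, use also $\phi_N\le\frac1N\sum_{i=1}^N\phi_i^{1/14}$.
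\end{proof}

\subsection{The Drift Case}
\begin{proposition}\label{pocdrift}
Under Assumption~\ref{drift}, $\sup_n\|\mu_n^N-\mu_n\|_{tv}\le C'/N$.
\end{proposition}
\begin{proof}
We return to the original time scale. Constants $C'$ may depend on the model, but not on $N$, on the test function, or on any time index. Attach an independent uniform index $I_t$ to every time $t$, and put $\xi_t=Y_t^{I_t}$ and $P_t=K_{\delta_{\xi_t}}$. By \eqref{basic}, $\mu_n^N=\E[\mu_0P_1\cdots P_n]$. Given the index sequence $I$, each $\xi_t$ has law $\eta_t$, and the groups of proposals with different indices are independent.

Fix $0\le f\le1$ and let $e_k=\E[\mu_{n-k}P_{n-k+1}\cdots P_nf]-\mu_n(f)$, so that $e_1=0$. For $1\le k<l\le n$ we have $e_l-e_k=\E\Delta$, where
\[
\Delta=\sigma P_{n-k+1}\cdots P_nf,\qquad\sigma=\mu_{n-l}P_{n-l+1}\cdots P_{n-k}-\mu_{n-k}.
\]
Here $|\Delta|\le1$, and $\E[\|\sigma\|_*\mid I]\le C'$ by \eqref{Kdrift}. Let $n_i$ count the occurrences of $i$ among $I_{n-k+1},\dots,I_n$, and put $\Lambda^2=\sum_in_i^2\ge k$. We claim that
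\begin{equation}\label{cond}
\E[|\Delta|\mid I]\le C'\Lambda^6/k^6 .
\end{equation}
This is trivial for $k<m$. Otherwise apply Lemma~\ref{block} to the first $q=\lfloor k/m\rfloor$ blocks of $P_{n-k+1}\cdots P_n$. The factor for a block $t+1,\dots,t+m$ satisfies
\[
\log\Gamma\le-\chi+\sum_{j=1}^mg_j(\xi_{t+j}),\qquad g_j=\log\big(1+\tfrac43\beta\bar a^{m-j}(b+V)\big)\ge0 .
\]
Given $I$, the means of these $m$ variables sum to at most $\frac43\beta\bar b=\frac23\chi$. Each variable has $\E[e^{g_j(\xi_{t+j})}\mid I]\le2$, and hence a bounded sixth moment. Let $\Xi$ be the sum of the centred variables over all $q$ blocks. Then
\[
|\Delta|\le\|\sigma\|_*\exp(-\chi q/3+\Xi).
\]
Group the terms of $\Xi$ by pool index. Given $I$, the groups are independent and centred, with $L^6$ norms at most $Cn_i$. The Marcinkiewicz--Zygmund and Minkowski inequalities give $\E[\Xi^6\mid I]\le C\Lambda^6$. Splitting according to whether $\Xi\le\chi q/6$, we obtain
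\[
\E[|\Delta|\mid I]\le C'e^{-\chi q/6}+C'\Lambda^6/q^6,
\]
which implies \eqref{cond} because $\Lambda^6\ge k^3$.

Now let $k\le N$. With sums over $n-k<t\le n$, we have $\Lambda^6=(\sum_tn_{I_t})^3\le k^2\sum_tn_{I_t}^3$. Each $n_{I_t}-1$ is binomial with mean at most $1$, so $\E\Lambda^6\le Ck^3$. Consequently
\begin{equation}\label{tail}
|e_l-e_k|\le C'k^{-3}.
\end{equation}
For $s<t$, conditioning on $I_s=I_t$ amounts to replacing $I_t$ by $I_s$, which changes $\Lambda$ by at most $2$. So also $\E[\Lambda^6\mid I_s=I_t]\le Ck^3$. If $I_{n-l+1},\dots,I_n$ are distinct, the corresponding $P_t$ are conditionally independent with means $K_{\eta_t}$, and $\E[\Delta\mid I]=0$. For $l\le2k$, a union bound therefore gives
\[
|e_l-e_k|\le\sum_{n-l<s<t\le n}\frac1N\,\E[|\Delta|\mid I_s=I_t]\le\frac{C'}{Nk}.
\]
Summing over powers of two yields $|e_{n\wedge N}|\le C'/N$. If $n>N$, then \eqref{tail} gives $|e_n-e_N|\le C'N^{-3}$.
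\end{proof}

\subsection{Proof of Main Results (Theorem~\ref{main} \& Corollary~\ref{mc})}
\begin{proof}[Proof of Theorem~\ref{main}]
Part (b) follows from Propositions~\ref{long} and~\ref{pocdrift}.

For the other parts, let $B_t$ indicate that $X^1$ proposes a jump at time $t$. These are i.i.d.\ Bernoulli$(\ve)$ variables, independent of the pool. Condition on them, write $t_1<\dots<t_T$ for the jump times up to $n$, and put $t_0=0$. For $0\le f\le1$, we obtain the model of Appendix~\ref{model} with pool $(Y^i_{t_k})_k$, kernels $R_k=K^{t_k-t_{k-1}-1}$ and test function $K^{n-t_T}f$. The error in this model, averaged over $B$, is $\mu_n^N(f)-\mu_n(f)$. Since $\E T=\ve n$, Proposition~\ref{core} proves (c).

For (a), let $s_0$ be the smallest $s\in\{0,\dots,n\}$ with $\ve\sum_{s<t\le n}\|\eta_t-\eta^\star\|_{tv}\le1$. Put
\[
\Pi_s=\prod_{t=s+1}^n\omega_t,\qquad
\omega_t=\begin{cases}(1-\kappa)^{1/14}&\text{if }B_t=0,\\e^{-\eta_t(G/M)/28}&\text{if }B_t=1.\end{cases}
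\]
Then $\osc(K^{n-t_T}f)\,\phi_i^{1/14}\le\Pi_{t_{T-i}}$. Apply Proposition~\ref{forget} with $L$ equal to the number of jump times in $]s_0,n]$. For $1\le i<L$, the time $t_{T-i}$ runs through these jump times except the last. If $L<T$, then $0<t_{T-L}\le s_0$. Hence
\begin{equation}\label{avg}
|\mu_n^N(f)-\mu_n(f)|\le\frac CN\sum_{s_0<s\le n}\E\Big[B_s\Big(1\wedge\sum_{s<t\le n}B_t\Big)\Pi_s\Big]+\one\{s_0>0\}\,\E\Pi_{s_0}.
\end{equation}
Since $\eta_t(G/M)\ge1/M-\|\eta_t-\eta^\star\|_{tv}$,
\[
\E\omega_t\le1-\frac{(1-\ve)\kappa+\ve\eta_t(G/M)}{56}\le\exp\Big(-\frac{\lambda-\ve\|\eta_t-\eta^\star\|_{tv}}{56}\Big).
\]
Let $\varrho=e^{-\lambda/56}$. Independence, the choice of $s_0$ and $\lambda\le1$ give, for $s\ge s_0$,
\[
\E\Pi_s\le2\varrho^{n-s},\qquad\E[B_t\Pi_s]\le2\ve\varrho^{n-s}\quad(s<t\le n).
\]
The sum in \eqref{avg} is thus at most $2\ve\sum_{j\ge0}(1\wedge\ve j)\varrho^j\le C(\tau\wedge\tau^2)$. If $s_0>0$, its minimality gives $\varrho^{n-s_0}\le\ve\sum_{t=s_0}^n\varrho^{n-t}\|\eta_t-\eta^\star\|_{tv}$. Therefore
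\[
\|\mu_n^N-\mu_n\|_{tv}\le C\,\frac{\tau\wedge\tau^2}N+C\ve\sum_{t=1}^n\varrho^{n-t}\|\eta_t-\eta^\star\|_{tv}.
\]
Add the first bound of Proposition~\ref{long} and use $1-\lambda\le\varrho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{mc}]
Let $g(Y)=\E[f(X_n^1)\mid Y]$. The particles are i.i.d.\ given $Y$, so the mean square error is at most $1/N+\Var g+|\mu_n^N(f)-\mu_n(f)|^2$. The bias is at most $1$, so Theorem~\ref{main}(c) bounds its square by $C\ve n/N$.

For the variance we use Hoeffding's argument for $U$-statistics. Let $\omega$ collect the jump times and pool indices of the first particle, and put $g_\omega(Y)=\E[f(X^1_n)\mid\omega,Y]$. Let $\partial_i$ denote the $i$th martingale difference along $Y^1,\dots,Y^N$. Then $\partial_ig_\omega=0$ unless $\omega$ uses index $i$, which has probability at most $\ve n/N$. By Cauchy--Schwarz,
\[
\Var g=\sum_i\E(\partial_ig)^2\le\frac{\ve n}N\sum_i\E(\partial_ig_\omega)^2\le\frac{\ve n}N .\qedhere
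\]
\end{proof}

\section{Lower Bounds and the Kernel $K^{BG}_\eta$}\label{Cc}

\subsection{Proof of Theorem~\ref{lower}}
Choose a set $H$ with $\pi(H)=\frac12$ and a finite $M'\in[2,M]$. Put $p=1/(2M')\le\frac14$ and $r=p/(1-p)\le\frac13$. Take
\[
\eta_0=\eta^\star=\big(2p\one_H+2(1-p)\one_{H^c}\big)\pi,\qquad K(x,\cdot)=(1-\kappa)\delta_x+\kappa\pi,\qquad Q(y,\cdot)=\delta_y .
\]
Then $G=M'$ on $H$ and $G=rM'$ on $H^c$, so \eqref{class} holds. Write $\lambda'=(1-\ve)\kappa+\ve/M'$ and $\tau'=\ve/\lambda'$.

Let $Z=\eta_0^N(H)-p$. Given the pool, $\one_H(X_n^1)$ is a two-state Markov chain. It enters $H$ with probability $\lambda'/2+\ve Z$ and leaves $H$ with probability $\lambda'/2-\ve rZ$. The sum of these probabilities lies in $[\ve r,1]$. So $\P(X_n^1\in H\mid Y)$ converges to a limit $h$, given by
\[
2h-1=\frac{(1+r)\tau'Z}{1+sZ},\qquad s=(1-r)\tau',
\]
where $1+sZ>0$. The binomial moments are $\E Z=0$, $\E Z^2=p(1-p)/N$ and $\E Z^3=p(1-p)(1-2p)/N^2$. By Cauchy--Schwarz,
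\begin{equation}\label{lb}
1-2\E h=(1-r^2)(\tau')^2\,\E\frac{Z^2}{1+sZ}
\ge(1-r^2)(\tau')^2\frac{(\E Z^2)^2}{\E Z^2+s\E Z^3}
\ge\frac{(\tau')^2}{3M'(N+\tau')}.
\end{equation}
Choose $M'=2\vee\tau\le M$, so that $\tau/2\le\tau'\le\tau$. Then
\[
\liminf_n\|\mu_n^N-\pi\|_{tv}\ge\frac{\tau^2}{12(2\vee\tau)(N+\tau)}\ge\frac{\tau\wedge\tau^2}{24(N+\tau)}\ge\frac1{48}\Big(1\wedge\frac{\tau\wedge\tau^2}N\Big).
\]
This proves the theorem.\qed

\medskip
For each fixed $N$ one can also take $Q$ uniformly ergodic, at the cost of any factor greater than $1$ in the constant. Let $Q(y,\cdot)=(1-q)\delta_y+q\eta^\star$. The pool is unchanged over the last $j$ steps with probability at least $1-Njq$. Hence $|\mu_n^N(H)-\E h|\le(1-\ve r)^j+Njq$ for $n\ge j$. Choose $j$ large and then $q$ small.

\subsection{Proof of Proposition~\ref{bg}}
The jump does not depend on the current state, so
\begin{equation}\label{bgrec}
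\mu_t^N-\pi=(1-\ve)(\mu_{t-1}^N-\pi)K+\ve\big(\E\Psi_G(\eta_t^N)-\pi\big).
\end{equation}
Let $a_\pm=(\eta_t-\eta^\star)_\pm(G)$, which we may assume finite. Then $\eta_t(G)\le1+a_+$. Exchangeability and Jensen's inequality give
\[
\E\Psi_G(\eta_t^N)(dy)=\E\Big[\frac{NG(y)}{G(y)+\sum_{i=2}^NG(Y_t^i)}\Big]\eta_t(dy)
\ge\frac1{1+a_+}\,\frac{NG(y)}{G(y)+N}\,(\eta_t\wedge\eta^\star)(dy).
\]
The measure on the right is also dominated by $\pi=G\eta^\star$, and its mass is at least $1-\pi(G/(G+N))-a_--a_+$. Thus
\[
\|\E\Psi_G(\eta_t^N)-\pi\|_{tv}\le2\pi\Big(\frac G{G+N}\Big)+2|\eta_t-\eta^\star|(G).
\]
Iterating \eqref{bgrec} proves the upper bound.

For the lower bound, use the model from the proof of Theorem~\ref{lower} with $M'=M$. By \eqref{bgrec}, $\mu_n^N-\pi$ converges to $\frac\ve{1-\rho_0}(\E\Psi_G(\eta_0^N)-\pi)$. Moreover
\[
\Psi_G(\eta_0^N)(H)=\frac{p+Z}{2p+(1-r)Z},
\]
which is the value of $h$ for $\tau'=M$. So \eqref{lb} gives $\|\E\Psi_G(\eta_0^N)-\pi\|_{tv}\ge M/(3(M+N))$.\qed

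\end{document}
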